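# The price of second order adaptation in inverse boundary problems for partial differential equations

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G05, 62C20, 35R30.
*Key words and phrases.* Severely ill-posed problem, second order minimax estimator, adaptive estimation, critical dimension.

**Abstract.** A harmonic function in the unit ball of $\mathbb R^d$, $d\ge2$, is observed in white Gaussian noise on a smaller concentric ball, or a solution of the heat equation on the torus of dimension $d\ge3$ is observed in such noise at a positive time. The boundary or initial condition is to be recovered in $L_2$, and its Sobolev smoothness is unknown. It is shown that one estimator can be second order minimax for two different smoothness indices if and only if $d\ge4$ in the first problem and $d\ge6$ in the second. In the smaller dimensions the exact loss in the second order term is found. No linear estimator adapts to second order in any of these dimensions.

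## 1 Introduction

The backward heat equation and the continuation of a harmonic function to the boundary are severely ill-posed. In white noise of spectral density $\varepsilon^2$, a function of Sobolev smoothness $\beta$ can be recovered only at a rate which is a power of
$$\Lambda=\log\varepsilon^{-2}.$$
Golubev & Khasminskii (1999), using the method of Pinsker (1980), found the exact constants for the circle and the disc. These constants say little about an estimator, since they do not change when $\varepsilon$ is replaced by $\varepsilon^{1+o(1)}$. Golubev and Khasminskii therefore computed the second order term of the minimax risk and attained it by a linear filter. Their filter for the disc tolerates a wrong radius of the Sobolev ball, but it depends on $\beta$.

Adaptation in severely ill-posed problems has been studied at the level of the leading term. For Sobolev classes it is free at this level, see Efromovich (1997) for constants and Knapik & van der Vaart & van Zanten (2013), Li & Werner (2023) for rates. For classes of analytic functions even the rate can suffer, see Tsybakov (2000) and Cavalier & Golubev & Lepski & Tsybakov (2004). Second order adaptation is known to be possible in some semiparametric models, Golubev & Härdle (2002), Dalalyan (2007). We know of no such study for the present problems, and we ask:

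i) can an estimator be second order minimax without knowing $\beta$?

ii) if not, how much must it lose?

The answer to i) depends on the dimension. It is positive exactly when $d\ge4$ for the Laplace equation in a ball ($d\ge2$), and exactly when $d\ge6$ for the heat equation on a torus ($d\ge3$). In particular it is negative for the disc. Theorem 2 answers ii) for every range of smoothness indices. Theorem 3 adds the third order term for bounded ranges, except for the heat equation with $d=3,4$.

The loss is best measured in terms of the noise. Say that an estimator loses the factor $K$ on a class if its maximal risk there equals the minimax risk for the spectral density $K\varepsilon^2$. Consider the estimators that lose at most a power of $\Lambda$ at some smoothness $\bar\beta$. The smallest factor they can lose at $\beta<\bar\beta-1$ is, up to constants, the following.

| $d$ | Laplace equation | Heat equation |
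|---|---|---|
| $2$ | $\Lambda\log\Lambda$ | not treated |
| $3$ | $(\Lambda\log\Lambda)^{1/2}$ | $\Lambda^{3/4+o(1)}$ |
| $4$ | $(\log\Lambda)^{1/2}$ | $\Lambda^{1/2+o(1)}$ |
| $5$ | $1$ | $\Lambda^{1/4}(\log\Lambda)^{1/2}$ |
| $6$ | $1$ | $(\log\Lambda)^{1/2}$ |
| $\ge7$ | $1$ | $1$ |

Informally, the minimax filter profits from coefficients whose signal to noise ratio is only $1/\Lambda$. An adaptive estimator must either accept the noise in these coefficients or first detect that they carry a signal. If there are $m$ of them, detection needs a ratio of about $m^{-1/2}$. The critical dimension is the one in which $m\approx\Lambda^2$.

The tools have well-known sources. Blockwise shrinkage goes back to Efromovich & Pinsker (1984), and was developed for inverse problems by Cavalier & Tsybakov (2002). We use block soft thresholding, for which see Donoho & Johnstone & Montanari (2013). The lower bound is a constrained risk inequality in the manner of Lepski (1990) and Brown & Low (1996). It is applied to the random sign priors of detection theory, cf. Ingster & Sapatinas & Suslina (2012).

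### 1.1 Initial conditions for parabolic equations

Let $\partial u/\partial t=\Delta u$ on $\mathbb R^d/\mathbb Z^d$ and $u(0,\cdot)=\theta$. We observe $u(T,\cdot)$ in white noise. Expand $\theta$ in the real trigonometric basis, with eigenvalues $\lambda_k=4\pi^2|k|^2$, $k\in\mathbb Z^d$. The data are then equivalent to
$$Z_k=\theta_k+\varepsilon\sigma_k\xi_k, \tag{1}$$
where $\xi_k$ are independent $\mathcal N(0,1)$ and $\sigma_k^2=e^{2T\lambda_k}$. If $u$ is observed on a strip $T\le t\le T+h$, a sufficient statistic has the same form with
$$\sigma_k^2=\Big(\int_T^{T+h}e^{-2\lambda_kt}\,dt\Big)^{-1}\asymp(1+\lambda_k)e^{2T\lambda_k}.$$
The Sobolev class is $\sum\lambda_k^\beta\theta_k^2\le L$.

Let $N_d(n)$ be the number of $k$ with $|k|^2=n$. We use the following classical facts (Grosswald (1985), and Siegel (1935) for $d=3$). If $d\ge5$, then $N_d(n)\asymp n^{d/2-1}$. If $d=3,4$, then
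$$N_d(n)\le n^{d/2-1+o(1)},\quad\text{with equality along } n\equiv1 \pmod 4. \tag{2}$$

### 1.2 Boundary conditions for elliptic equations

Let $u$ be harmonic in the unit ball of $\mathbb R^d$ with boundary function $\theta$. We observe $u$ in white noise on $\{|x|\le\rho\}$, $\rho<1$. Let $\varphi_k$ be an orthonormal basis of spherical harmonics, and let $j(k)$ be the degree of $\varphi_k$. The functions $|x|^{j(k)}\varphi_k(x/|x|)$ are orthogonal on the observed ball. We obtain (1) again, with
$$\sigma_k^2=(2j(k)+d)\,\rho^{-2j(k)-d}. \tag{3}$$
The Sobolev class is $\sum j(k)^{2\beta}\theta_k^2\le L$. The number of harmonics of degree $j$ is of order $j^{d-2}$.

### 1.3 The common model

We consider (1) with the classes
$$\Theta(s,L)=\Big\{\theta:\ \sum_ka_k^s\theta_k^2\le L\Big\},\qquad s,L>0, \tag{4}$$
where $a_k\ge0$ are given. For a fixed $\ell>0$ let $B_j=\{k: j\ell\le a_k<(j+1)\ell\}$, $j\ge0$. These blocks are assumed to have finite sizes $m_j$. For some $\kappa\in\mathbb R$ and $\nu\ge0$ we use the conditions

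**(A)** $\sigma_k^2\asymp(1+a_k)^\kappa e^{a_k}$;

**(B)** $m_j=j^{\nu+o(1)}$ as $j\to\infty$;

**(B′)** $m_j\asymp j^\nu$ for large $j$.

After multiplying $L$ by a constant, both problems have this form.

- For the Laplace equation, $a_k=2j(k)\log(1/\rho)$, $\ell=2\log(1/\rho)$, $s=2\beta$, $\kappa=1$ and $\nu=d-2$. Condition (B′) holds.
- For the heat equation, $a_k=2T\lambda_k$, $\ell=32\pi^2T$, $s=\beta$, $\kappa=0$ or $1$, and $\nu=d/2-1$. Each block contains four consecutive values of $|k|^2$. Hence (B) holds for $d\ge3$, and (B′) holds for $d\ge5$.

Put
$$R_\varepsilon(\hat\theta;s,L)=\sup_{\theta\in\Theta(s,L)}\mathbf E_\theta\|\hat\theta-\theta\|^2,\qquad r_\varepsilon(s,L)=\inf_{\hat\theta}R_\varepsilon(\hat\theta;s,L),$$
and define the *deficiency*
$$\mathcal D_\varepsilon(\hat\theta;s,L)=\frac\Lambda s\left(\frac{R_\varepsilon(\hat\theta;s,L)}{r_\varepsilon(s,L)}-1\right)\ge0. \tag{5}$$
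The second term of $r_\varepsilon$ is on the relative scale $\Lambda^{-1}\log\Lambda$ (Theorem 1). Accordingly, $\hat\theta$ is called *second order minimax* on $\Theta(s,L)$ if $\mathcal D_\varepsilon=o(\log\Lambda)$.

## 2 Adaptive estimation

In this section (A) and (B) are assumed and $\varepsilon\to0$. Constants may depend on the model and on the classes, but not on $\varepsilon$, $j$ or $\theta$. We write $[y]_+=\max(y,0)$, and $y_B$ for the restriction of a sequence $y$ to $B$.

Let $m_-$ and $m_+$ be the smallest and the largest $m_j$ with $\Lambda/2\le j\ell\le2\Lambda$. Then $m_\pm=\Lambda^{\nu+o(1)}$, and $m_\pm\asymp\Lambda^\nu$ under (B′). Define the bandwidth
$$W=W(s,m,t)=\Lambda-\log\big(\Lambda^{s+\kappa}mt\big). \tag{6}$$
It will be used only with $m=m_\pm$ and $\log t=O(\log\Lambda)$, so that $W=\Lambda+O(\log\Lambda)$. By (A),
$$\varepsilon^2\sigma_k^2\asymp\frac{\Lambda^{-s}}{mt}\,e^{j\ell-W},\qquad k\in B_j,\quad\Lambda/2\le j\ell\le2\Lambda. \tag{7}$$
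Thus a signal of energy $\Lambda^{-s}$, spread over $m$ coordinates near $W$, has a signal to noise ratio of order $t$. Note also that
$$W^{-s}=\Lambda^{-s}\Big(1+\frac s\Lambda\big(\log(\Lambda^{s+\kappa}mt)+o(1)\big)\Big). \tag{8}$$

### 2.1 An upper bound for the adaptive risk

Fix $\bar s\in(0,\infty]$, the largest smoothness to which we want to adapt. If $\bar s<\infty$, put
$$x^2=2(\bar s+2)\log\Lambda,\qquad h_j=\big[1-(j\ell/\bar W)^{\bar s/2}\big]_+,\qquad\bar W=W(\bar s,m_+,1/\Lambda).$$
If $\bar s=\infty$, put $x=\log\Lambda$ and $h_j=0$. For nonempty blocks let
$$v_j=\varepsilon^2\sum_{k\in B_j}\sigma_k^2,\qquad\omega_j=\varepsilon\max_{k\in B_j}\sigma_k .$$
The estimator $\theta^*$ is defined by
$$\theta^*_{B_j}=h_jZ_{B_j}+(1-h_j)\left[1-\frac{\sqrt{v_j}+x\omega_j}{\|Z_{B_j}\|}\right]_+Z_{B_j} \tag{9}$$
for $j\ell\le W_0=W(0,m_+,1/\Lambda)$, and $\theta^*_{B_j}=0$ otherwise. It applies a Pinsker filter for the smoothest class and thresholds what this filter discards. It does not depend on $s$ or $L$.

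**Lemma 1.** *Let $Z=\theta+\eta$, where $\eta$ has finitely many independent centred Gaussian coordinates, with total variance $v$ and largest variance $\omega^2$. For $x\ge1$ and $0\le h\le1$ put*
$$\tau=\sqrt v+x\omega,\qquad S=[1-\tau/\|Z\|]_+Z,\qquad\hat\theta=hZ+(1-h)S,$$
*and let $Q=5h^2v+4\omega^2e^{-x^2/2}$. Then*
$$\mathbf E\|\hat\theta-\theta\|^2\le(1-h)^2\|\theta\|^2+Q. \tag{10}$$
*Moreover, for every $\delta\in[0,1]$ and an absolute constant $C$,*
$$\mathbf E\|\hat\theta-\theta\|^2\le(1-\delta)\|\theta\|^2+Q+C\delta\,(x\omega\sqrt v+x^2\omega^2)+C\delta^2v. \tag{11}$$

*Proof.* Since $\langle S,Z\rangle=\|S\|^2+\tau\|S\|$ and $\theta=Z-\eta$,
$$\|S-\theta\|^2=\|\theta\|^2-\|S\|^2-2\tau\|S\|+2\langle S,\eta\rangle\le\|\theta\|^2-\tfrac12\|S\|^2+2[\|\eta\|-\tau]_+^2 .$$
Both $\|\eta\|$ and $\|Z\|$ are $\omega$-Lipschitz functions of a standard Gaussian vector. The Gaussian concentration and Poincaré inequalities (Boucheron & Lugosi & Massart (2013)) give
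$$\mathbf P\{\|\eta\|>\sqrt v+y\omega\}\le e^{-y^2/2}\quad(y>0),\qquad\operatorname{Var}\|Z\|\le\omega^2.$$
Integrating the first bound, we get $\mathbf E[\|\eta\|-\tau]_+^2\le2\omega^2e^{-x^2/2}$.

Next, $\hat\theta-\theta=h\eta+(1-h)(S-\theta)$. The expected cross term in its squared norm is
$$2h(1-h)\mathbf E\langle\eta,S\rangle\le4h^2v+\tfrac14(1-h)^2\mathbf E\|S\|^2.$$
Therefore
$$\mathbf E\|\hat\theta-\theta\|^2\le(1-h)^2\Big(\|\theta\|^2-\tfrac14\mathbf E\|S\|^2\Big)+Q, \tag{12}$$
and (10) follows.

Let $\delta\le1/8$ and $b=\mathbf E\|Z\|$. Jensen's inequality gives $\mathbf E\|S\|^2\ge[b-\tau]_+^2$, and the variance bound gives $\|\theta\|^2\le b^2-v+\omega^2$. Also
$$\sup_{b\ge0}\Big(\delta b^2-\tfrac14[b-\tau]_+^2\Big)=\frac{\delta\tau^2}{1-4\delta}\le\delta\tau^2+8\delta^2\tau^2 .$$
Hence
$$\|\theta\|^2-\tfrac14\mathbf E\|S\|^2\le(1-\delta)\|\theta\|^2+\delta(\tau^2-v+\omega^2)+8\delta^2\tau^2 .$$
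The right-hand side is nonnegative, so (12) yields (11).

For $\delta>1/8$ write $\hat\theta-\theta=\eta-(1-h)(Z-S)$. Since $\|Z-S\|\le\tau$, the risk is at most $2v+2\tau^2\le6v+4x^2\omega^2$. This again gives (11). ∎

**Proposition 1.** *Let $0<s\le\bar s$, $s<\infty$, and*
$$D=\frac x{\sqrt{m_+}}+\frac{x^2}{m_+},\qquad t^*=\min\big\{\Lambda^{\bar s-s-1},\ \max(1/\Lambda,D)\big\}. \tag{13}$$
*Then for every $L>0$*
$$R_\varepsilon(\theta^*;s,L)\le L\,W(s,m_+,t^*)^{-s}+O(\Lambda^{-s-1}). \tag{14}$$

*Proof.* In the sums below, the blocks with $j\ell<\Lambda/2$ contribute $O(e^{-\Lambda/3})$. For the other blocks we use (7) and $v_j\le m_+\omega_j^2$.

Let $W=W(s,m_+,t)$ and $\delta_j=[1-(j\ell/W)^s]_+$. Then $\delta_j\le C[W-j\ell]_+/\Lambda$. The sums $\sum_{j\ell\le W}(W-j\ell)^ie^{j\ell-W}$, $i=0,1,2$, are bounded. Therefore
$$\sum_j\delta_j^2v_j=O\Big(\frac{\Lambda^{-s-2}}t\Big),\qquad\sum_j\delta_j(x\omega_j\sqrt{v_j}+x^2\omega_j^2)=O\Big(\frac{D\Lambda^{-s-1}}t\Big). \tag{15}$$
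The same calculation gives $\sum h_j^2v_j=O(\Lambda^{-\bar s-1})$ when $\bar s<\infty$, and $\sum_{j\ell\le W_0}\omega_j^2=O(\Lambda)$. By the choice of $x$, the terms $Q$ of Lemma 1 thus add up to $O(\Lambda^{-s-1})$.

Suppose first that $t^*=\max(1/\Lambda,D)$, and take $t=t^*$. Then $W\le W_0$, and both sums in (15) are $O(\Lambda^{-s-1})$. Apply (11) with $\delta=\delta_j$ to the blocks with $j\ell\le W_0$. On the remaining blocks $\delta_j=0$ and the loss is $\|\theta_{B_j}\|^2$. Since $1-\delta_j\le(a_k/W)^s$ for $k\in B_j$,
$$\sum_j(1-\delta_j)\|\theta_{B_j}\|^2\le LW^{-s},$$
which proves (14).

Suppose now that $t^*=\Lambda^{\bar s-s-1}$. Then $W(s,m_+,t^*)=\bar W\le W_0$. Since $s\le\bar s$, for $k\in B_j$ we have
$$(1-h_j)^2=\min\{1,(j\ell/\bar W)^{\bar s}\}\le(a_k/\bar W)^s.$$
So (14) follows from (10). ∎

### 2.2 A lower bound for the adaptive risk

Let $B$ be a set of $m$ indices. The *sign prior* on $B$ with ratio $t$ makes $\theta_k=\pm\sqrt t\,\varepsilon\sigma_k$, $k\in B$, with independent symmetric signs. Its energy is the nonrandom number $A=\|\theta_B\|^2$. Put
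$$G(m,t)=\sinh t\,(\cosh t)^{m-1},$$
which is increasing in $t$.

**Lemma 2.** *Let the coordinates outside $B$ have any fixed prior, independent of $\theta_B$. Let $\mathbf E_1$ be the expectation when $\theta_B$ has the sign prior, and $\mathbf E_0$ the expectation when $\theta_B=0$. Every estimator $\psi$ of $\theta_B$ satisfies*
$$\mathbf E_1\|\psi-\theta_B\|^2\ge A(1-t), \tag{16}$$
$$\mathbf E_1\|\psi-\theta_B\|^2\ge A-2\big(A\,G(m,t)\,\mathbf E_0\|\psi\|^2\big)^{1/2}. \tag{17}$$
*If $\psi$ is linear in $Z$, then $G(m,t)$ may be replaced by $t$.*

*Proof.* Put $X_k=Z_k/(\varepsilon\sigma_k)$. The posterior mean of the sign of $\theta_k$ is $\tanh(\sqrt tX_k)$. Its quadratic risk is $1-\mathbf E\tanh(t+\sqrt t\,\xi)$, where $\xi\sim\mathcal N(0,1)$. This is at least $1-t$, because $\tanh$ is odd and 1-Lipschitz. This proves (16).

For (17) we use $\mathbf E_1\|\psi-\theta_B\|^2\ge A-2\mathbf E_1\langle\psi,\theta_B\rangle$. Averaging the likelihood ratio over the signs gives $\mathbf E_1\psi_k\theta_k=\mathbf E_0\psi_kg_k$, where
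$$g_k=\sqrt t\,\varepsilon\sigma_k\,e^{-mt/2}\sinh(\sqrt tX_k)\prod_{l\in B,\ l\ne k}\cosh(\sqrt tX_l).$$
We have $e^{-t}\mathbf E\sinh^2(\sqrt t\xi)=\sinh t$ and $e^{-t}\mathbf E\cosh^2(\sqrt t\xi)=\cosh t$. So $\mathbf E_0\|g\|^2=A\,G(m,t)$, and the Cauchy–Schwarz inequality gives (17).

If $\psi_k=\sum_lH_{kl}Z_l$, then $\mathbf E_1\psi_k\theta_k=tH_{kk}\varepsilon^2\sigma_k^2$ and $\mathbf E_0\psi_k^2\ge H_{kk}^2\varepsilon^2\sigma_k^2$. Hence $\mathbf E_1\langle\psi,\theta_B\rangle\le(At\,\mathbf E_0\|\psi\|^2)^{1/2}$. ∎

**Proposition 2.** (a) *For all $s,L>0$,*
$$r_\varepsilon(s,L)\ge L\,W(s,m_-,1/\Lambda)^{-s}-O(\Lambda^{-s-1}). \tag{18}$$

(b) *Let $s<s'$ and $M=M_\varepsilon\ge1$. Suppose that for some $L'>0$*
$$R_\varepsilon(\hat\theta;s',L')\le L'\,W(s',m_-,1/\Lambda)^{-s'}+O(M\Lambda^{-s'-1}). \tag{19}$$
*Let $t=t_\varepsilon$ satisfy $\log t=O(\log\Lambda)$ and*
$$M\,G(m_-,t)=O(\Lambda^{s'-s-1}). \tag{20}$$
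*Then for every $L>0$*
$$R_\varepsilon(\hat\theta;s,L)\ge L\,W(s,m_-,t)^{-s}-O(\Lambda^{-s-1}). \tag{21}$$
*For linear $\hat\theta$, the function $G(m_-,t)$ in (20) may be replaced by $t$.*

*Proof.* Given $(s,L,t)$, let $W=W(s,m_-,t)$ and let $C_0$ be a large constant. Take the first block with $j\ell\ge W+C_0$, or the next one. Choose a set $B$ of $m_-$ indices in it, and put $a_B=\max_{k\in B}a_k$. Then $a_B=W+O(1)$, so
$$La_B^{-s}=LW^{-s}+O(\Lambda^{-s-1}).$$
By (7), $\varepsilon^2\sum_{k\in B}\sigma_k^2\ge ce^{C_0}\Lambda^{-s}/t$. We can therefore fix $C_0$ so that every sign prior on $B$ with energy at most $La_B^{-s}$ has ratio at most $t$. Call such a $B$ an $(s,L,t)$-set.

(a) Put the sign prior of energy $La_B^{-s}$ on an $(s,L,1/\Lambda)$-set, and let the other coordinates vanish. This prior is supported by $\Theta(s,L)$, and (16) gives (18).

(b) Choose an $(s',L',1/\Lambda)$-set $B'$ and an $(s,L,t)$-set $B$ in different blocks. On $B'$ put the sign prior of energy $A'=L'a_{B'}^{-s'}$. The coordinates outside $B\cup B'$ vanish.

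When $\theta_B=0$, the prior is supported by $\Theta(s',L')$. By (16), applied to $B'$,
$$R_\varepsilon(\hat\theta;s',L')\ge A'(1-1/\Lambda)+\mathbf E_0\|\hat\theta_B\|^2 .$$
Comparing this with (19), we obtain
$$\mathbf E_0\|\hat\theta_B\|^2=O(M\Lambda^{-s'-1}). \tag{22}$$

Now keep the prior on $B'$, and put on $B$ the sign prior whose energy $A$ is defined by
$$Aa_B^s+A'a_{B'}^s=L.$$
Here $A'a_{B'}^s=O(\Lambda^{s-s'})\to0$, so $0<A\le La_B^{-s}$. The new prior is supported by $\Theta(s,L)$. Apply (17) to $B$ and (16) to $B'$. By (20) and (22), $A\,G(m_-,t)\,\mathbf E_0\|\hat\theta_B\|^2=O(\Lambda^{-2s-2})$. Hence
$$R_\varepsilon(\hat\theta;s,L)\ge A+A'-O(\Lambda^{-s-1}).$$
Finally, $a_{B'}-a_B=O(\log\Lambda)$, and therefore
$$A+A'=La_B^{-s}+A'\big(1-(a_{B'}/a_B)^s\big)=La_B^{-s}+O(\Lambda^{-s'-1}\log\Lambda).$$
Since $s'>s$, this proves (21). For linear estimators use the last assertion of Lemma 2. ∎

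### 2.3 Asymptotic behaviour of the adaptive risk

We first record the benchmark. For the disc it is the expansion of Golubev & Khasminskii (1999).

**Theorem 1.** *Under (A) and (B),*
$$r_\varepsilon(s,L)=L\Lambda^{-s}\Big(1+s\,\frac{(s+\kappa+\nu-1)\log\Lambda+o(\log\Lambda)}\Lambda\Big).$$
*Under (B′) the term $o(\log\Lambda)$ is $O(1)$.*

*Proof.* Apply Proposition 1 with $\bar s=s$, so that $t^*=1/\Lambda$. Then use (18) and (8). ∎

By this theorem, replacing $\varepsilon^2$ by $K\varepsilon^2$, $1\le K\le\Lambda^C$, multiplies $r_\varepsilon$ by $1+s(\log K+O(1))/\Lambda$ under (B′). Under (B) the same holds with $o(\log\Lambda)$ in place of $O(1)$. With this accuracy, the deficiency (5) is the logarithm of the factor $K$ of the Introduction.

For $s\le s'\le\infty$ define
$$p(s,s')=\min\big\{s'-s,\ [1-\nu/2]_+\big\}.$$

**Theorem 2.** *Assume (A) and (B), and let $s,L>0$.*

(a) *If $s\le\bar s\le\infty$, then $\mathcal D_\varepsilon(\theta^*;s,L)=(p(s,\bar s)+o(1))\log\Lambda$.*

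(b) *Let $\hat\theta$ be any estimator such that $\mathcal D_\varepsilon(\hat\theta;s',L')=O(\log\Lambda)$ for some $s'>s$ and $L'>0$. Then*
$$\mathcal D_\varepsilon(\hat\theta;s,L)\ge(p(s,s')-o(1))\log\Lambda. \tag{23}$$
*If $\hat\theta$ is linear, then $p(s,s')$ may be replaced by $s'-s$.*

(c) *If $\hat\theta$ merely has the optimal rate on one class $\Theta(s',L')$ with $s'>s+1$, then (23) holds with $p(s,s'-1)$.*

*In particular, if $\nu<2$, no estimator is second order minimax for two different values of $s$. If $\nu\ge2$, the estimator $\theta^*$ with $\bar s=\infty$ is second order minimax on all the classes $\Theta(s,L)$.*

*Proof.* Put $\mu=\log(m_+/m_-)=o(\log\Lambda)$. Compare (14) with (18), and (21) with the upper bound for $r_\varepsilon$ used in Theorem 1. By (8),
$$\mathcal D_\varepsilon(\theta^*;s,L)\le\log(\Lambda t^*)+\mu+O(1), \tag{24}$$
and, under the conditions of Proposition 2(b),
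$$\mathcal D_\varepsilon(\hat\theta;s,L)\ge\log(\Lambda t)-\mu-O(1). \tag{25}$$

In (b), condition (19) holds with $M=\log\Lambda$. If $p(s,s')=0$, inequality (23) is trivial. Otherwise take $0<p<p(s,s')$ and $t=\Lambda^{p-1}$. Then $t\to0$ and $m_-t^2=\Lambda^{\nu+2p-2+o(1)}\to0$. Since $\cosh t\le e^{t^2/2}$, we get $G(m_-,t)\sim t$. So (20) holds, and (25) gives $\mathcal D_\varepsilon\ge(p-o(1))\log\Lambda$. Letting $p\uparrow p(s,s')$ proves (23). For linear estimators only the restriction $p<s'-s$ is needed.

Part (c) is the same argument with $M=\Lambda$.

In (a), we have $D=\Lambda^{-\nu/2+o(1)}$. Hence $\Lambda t^*=\Lambda^{p(s,\bar s)+o(1)}$, and (24) gives the upper bound. For $s<\bar s$ the matching lower bound follows from (b), with $s'=\bar s$ if $\bar s<\infty$ and $s'=s+1$ otherwise. ∎

Under (B′) the deficiency can be found up to a bounded term. This is the accuracy of the nonadaptive expansion in Theorem 1.

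**Theorem 3.** *Assume (A) and (B′), and let $0<s\le\bar s<\infty$, $L>0$. Put $p=p(s,\bar s)$ and*
$$q=\begin{cases}1,&\nu=0\ \text{ and }\ \bar s-s>1,\\ 1/2,&0<\nu\le2\ \text{ and }\ \bar s-s>1-\nu/2,\\ 0,&\text{otherwise.}\end{cases}$$
*Then*
$$\mathcal D_\varepsilon(\theta^*;s,L)=p\log\Lambda+q\log\log\Lambda+O(1).$$
*Every estimator such that $\mathcal D_\varepsilon(\hat\theta;\bar s,L')=O(1)$ for some $L'>0$ satisfies*
$$\mathcal D_\varepsilon(\hat\theta;s,L)\ge p\log\Lambda+q\log\log\Lambda-O(1). \tag{26}$$
*If $q>0$, the weaker assumption $\mathcal D_\varepsilon(\hat\theta;\bar s,L')=O(\log\Lambda)$ suffices for (26).*

*Proof.* Now $\mu=O(1)$. In (13), $D\asymp\log\Lambda$ if $\nu=0$, and $D\asymp\Lambda^{-\nu/2}(\log\Lambda)^{1/2}$ if $\nu>0$. In all cases $\Lambda t^*\asymp\Lambda^p(\log\Lambda)^q$, so (24) gives the upper bound for $\theta^*$. In particular $\mathcal D_\varepsilon(\theta^*;\bar s,L')=O(1)$, and it remains to prove (26).

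If $\nu>2$ or $s=\bar s$, then $p=q=0$ and (26) is trivial. In the other cases we use (25) with $s'=\bar s$.

Let $0<\bar s-s\le1-\nu/2$. Take $M=1$ and $t=\Lambda^{\bar s-s-1}$. Then $t\le1$ and $m_-t^2=O(1)$. Thus $G(m_-,t)=O(t)$, and (20) holds.

Let $\nu\le2$ and $\gamma=\bar s-s-1+\nu/2>0$. Take $M=\log\Lambda$ and $t=cD$, where $c$ is a small constant. If $\nu=0$, then
$$G(m_-,t)\le e^{m_-t}\le\Lambda^{Cc}.$$
If $\nu>0$, then $t\to0$ and
$$G(m_-,t)\le2te^{m_-t^2/2}\le C\Lambda^{-\nu/2+Cc^2}(\log\Lambda)^{1/2}.$$
For small $c$, in both cases $MG(m_-,t)=O(\Lambda^{\gamma-\nu/2})$, which is (20).

For each of these choices $t\asymp t^*$, and (25) gives (26). ∎

We now return to the differential equations. For the Laplace equation, with $\bar s=2\bar\beta$, and for the heat equation, with $\bar s=\bar\beta$, we have respectively
$$p=\min\Big\{2(\bar\beta-\beta),\ \frac{[4-d]_+}2\Big\},\qquad p=\min\Big\{\bar\beta-\beta,\ \frac{[6-d]_+}4\Big\}.$$
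Together with the values of $q$, this gives the critical dimensions and the table in the Introduction.

For the disc and $\beta\le\bar\beta<\infty$, the maximal risk of $\theta^*$ on the class of Section 1.2 is
$$L\left(\frac{2\log(1/\rho)}\Lambda\right)^{2\beta}\left(1+4\beta\Big(\beta+\min\big\{\bar\beta-\beta,\tfrac12\big\}\Big)\frac{\log\Lambda}\Lambda+2\beta\,\mathbf 1\{\bar\beta-\beta>\tfrac12\}\frac{\log\log\Lambda}\Lambda+O\Big(\frac1\Lambda\Big)\right).$$
For $\beta=\bar\beta$ the coefficient of $\Lambda^{-1}\log\Lambda$ is the value $4\beta^2$ found by Golubev and Khasminskii. By Theorem 3, none of the additional terms can be reduced by an estimator that keeps their accuracy at $\bar\beta$.

**Remark 1.** Theorem 2 describes the whole second order trade-off. Given any estimator, let $\bar s$ be the supremum of those $s$ for which its deficiency is $O(\log\Lambda)$ for some $L$, assuming there are such $s$. Then $\theta^*$ with this $\bar s$ is at least as good, to second order, on every class with $s\le\bar s$.

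**Remark 2.** Consider $\partial u/\partial t=-(-\Delta)^{\alpha/2}u$, $0<\alpha\le1$, on a closed Riemannian manifold of dimension $n$, observed at time $T$. Here $a_k=2T\lambda_k^{\alpha/2}$, $s=2\beta/\alpha$ and $\kappa=0$. The Weyl law $\#\{k:\lambda_k\le y^2\}=cy^n+O(y^{n-1})$ of Hörmander (1968) gives (B′) with $\nu=n/\alpha-1$, if $\ell$ is large enough. So second order adaptation is possible if and only if $n\ge3\alpha$. Our two main examples obey the same rule, with $(n,\alpha)=(d-1,1)$ and $(d,2)$.

## 3 Estimation of initial conditions on the circle

Condition (B) fails for the heat equation with $d=1,2$, because the spectrum has unbounded gaps. We leave $d=2$ open and consider $d=1$, the parabolic model of Golubev & Khasminskii (1999).

Here $k\in\mathbb Z$ and $\sigma_k^2=e^{bk^2}$, with $b=8\pi^2T$. We write the class as $\sum|k|^{2\beta}\theta_k^2\le L$, and denote the risks by $R_\varepsilon(\hat\theta;\beta,L)$ and $r_\varepsilon(\beta,L)$. The bandwidth is an integer $n\approx(\Lambda/b)^{1/2}$, and the second order term has relative size $1/n$. Adaptation turns out to be free for most noise levels, but it fails near the jumps of the bandwidth.

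**Theorem 4.** (a) *Let $n=\lfloor(\Lambda/b)^{1/2}\rfloor$, and let $\varepsilon\to0$ so that $\Lambda$ stays at distance at least $\log^2n$ from $bn^2$ and $b(n+1)^2$. Then the estimator $\hat\theta_k=Z_k\mathbf 1\{|k|\le n\}$ satisfies*
$$R_\varepsilon(\hat\theta;\beta,L)=r_\varepsilon(\beta,L)\big(1+O(n^{-N})\big)\quad\text{for all }\beta,L,N>0.$$

(b) *Let $0<\beta<\beta'$ and $2\beta-1<\zeta<\min(2\beta'-1,2\beta)$. Define $\varepsilon=\varepsilon_n$ by $\varepsilon^2\sigma_n^2=n^{-\zeta}$, and let $n\to\infty$. If an estimator satisfies $R_\varepsilon(\hat\theta;\beta',L')=r_\varepsilon(\beta',L')(1+O(1/n))$ for some $L'>0$, then for every $L>0$*
$$R_\varepsilon(\hat\theta;\beta,L)\ge r_\varepsilon(\beta,L)\Big(1+\frac{2\beta-o(1)}n\Big).$$

*Proof.* (a) The squared bias is at most $L(n+1)^{-2\beta}$, and the variance is $O(\varepsilon^2\sigma_n^2)=O(e^{-\log^2n})$. The sign prior on the coordinate $n+1$ with energy $L(n+1)^{-2\beta}$ has ratio $O(e^{-\log^2n})$. So (16) gives the matching lower bound.

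(b) Now $\varepsilon^2\sigma_{n-1}^2$ is exponentially small in $n$, and $\varepsilon^2\sigma_{n+1}^2$ is exponentially large. The filter with weights $[1-(|k|/(n+1))^\beta]_+$ has variance $O(n^{-\zeta-2})$. Since $\zeta>2\beta-1$,
$$r_\varepsilon(\beta,L)\le L(n+1)^{-2\beta}+o(n^{-2\beta-1}). \tag{27}$$
Projection on $|k|<n$ gives $r_\varepsilon(\beta',L')\le L'n^{-2\beta'}+O(e^{-cn})$.

Put the sign prior of energy $A'=L'(n+1)^{-2\beta'}$ on the coordinate $n+1$, and let the other coordinates vanish. Its ratio is exponentially small. As in (22), we get $\mathbf E_0\hat\theta_n^2=O(n^{-2\beta'-1})$.

Add on the coordinate $n$ the sign prior whose energy $A$ is defined by $An^{2\beta}+A'(n+1)^{2\beta}=L$. Its ratio is $t=O(n^{\zeta-2\beta})\to0$. Since $\zeta<2\beta'-1$,
$$A\,G(1,t)\,\mathbf E_0\hat\theta_n^2=O(n^{\zeta-4\beta-2\beta'-1})=o(n^{-4\beta-2}).$$
By (16) and (17),
$$R_\varepsilon(\hat\theta;\beta,L)\ge A+A'-o(n^{-2\beta-1})=Ln^{-2\beta}-o(n^{-2\beta-1}).$$
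Comparison with (27) completes the proof. ∎

**Remark 3.** The values of $\Lambda$ excluded in (a) have density zero. At the noise levels in (b), Theorem 3 of Golubev & Khasminskii (1999) would give $r_\varepsilon=Ln^{-2\beta}$ up to exponentially small terms, in the present normalization. This exceeds the bound (27), so that theorem should be read with these noise levels excluded. It is not used here.
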